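# Decomposable Lagrangian duals with missing redundant constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a binary program whose blocks form a tree, with adjacent blocks sharing at most $n$ variables. Cifuentes, Dey and Xu showed that dualizing all monomial constraints, or all vertex constraints, on the shared variables closes the duality gap and preserves decomposability. We ask what an incomplete family of separable redundant constraints guarantees. For covering problems we determine the worst-case ratio of every family within an additive one. It lies between $m$ and $\min\{m+1,n\}$, where $m$ is the largest number of zeros in a vertex whose vertex constraint the family fails to imply. In particular, omitting any single nonlinear monomial raises the ratio from $1$ to exactly $n$, the ratio of the classical dual. The vertices with at most $w$ ones guarantee $n-w$, and no smaller family does better, even if it is tailored to the feasible set. Packing problems behave differently. With relatively complete recourse, monomials of degree at most $k$ guarantee $2n/k$, while any $R$ constraints per edge can leave a ratio of $\Omega(n/\log(nR))$.

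## 1 Introduction

Consider a binary program with variables $x_v$, $v\in J$, and a tree decomposition $(\mathcal T,\{Q_i\})$. Thus each node $i$ of the tree $\mathcal T$ has a bag $Q_i\subseteq J$, the bags containing a given variable form a nonempty subtree, and each constraint is supported in some bag. With one copy of the variables per bag, the program reads

$$
\begin{aligned}
\mathrm{OPT}:=\min\ &\sum_{i\in V(\mathcal T)}\langle c^{(i)},x^{(i)}\rangle\\
\text{s.t. }\ &x^{(i)}\in\mathcal X^{(i)},&&\forall i\in V(\mathcal T),\\
&x^{(i)}_v=x^{(j)}_v,&&\forall (i,j)\in E(\mathcal T),\ v\in Q_{ij}:=Q_i\cap Q_j .
\end{aligned}\tag{1}
$$

Here $\mathcal X^{(i)}\subseteq\{0,1\}^{Q_i}$ is defined by the constraints supported in $Q_i$, and the $c^{(i)}$ add up to the objective $c$. We assume throughout that the program is feasible and that each *separator* $Q_{ij}$ has at most $n$ elements, where $n\ge2$. Bags may be arbitrarily large.

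The classical Lagrangian dual relaxes the last line of (1). Cifuentes, Dey and Xu [4] strengthen it by also dualizing separable redundant constraints

$$
F\big(x^{(i)}_{Q_{ij}}\big)+G\big(x^{(j)}_{Q_{ij}}\big)\ge0,\qquad\text{where } F+G\ge0\text{ pointwise}.\tag{2}
$$

Their M-Lagrangian dual equates the monomials of the two copies. Their V-Lagrangian dual equates the indicator functions of the vertices of the cube. Both have zero gap, but both use about $2^n$ multipliers per edge, so in practice most constraints are left out. This leads to our question: *which redundant constraints must be kept for the dual to retain a given guarantee?* We prove the following.

(1.) A formula for every family: For covering problems, the worst-case ratio of any family of constraints (2) is determined, within an additive one, by the vertex constraints it implies. It does not grow with the number of blocks; see Section 3.1.

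(2.) No progress before the last level: Levels $1,\dots,n-1$ of the M-Lagrangian hierarchy all have worst-case covering ratio exactly $n$; see Section 3.1.

(3.) An optimal hierarchy: Adding vertex constraints in order of their number of ones gives the best trade-off between the number of multipliers and the covering ratio, within an additive one; see Section 3.2.

(4.) Packing problems: Here level $k$ of the M-Lagrangian hierarchy has ratio at most $2n/k$. No family of the same size is better by more than a logarithmic factor; see Section 4.

Section 5 lists what remains open. The proofs of the theorems are in the Appendix.

*Literature Survey.* The closest earlier bounds are in [4]. For covering problems, level $k$ is shown there to have ratio at most $\tau-(\tau-1)/\theta_k$. Here $\tau$ is the largest number of bags containing one variable, and $\theta_k$ is a fractional covering number of the decomposition. A similar covering number bounds the packing ratio. That analysis builds on the bounds of Dey, Molinaro and Wang [5] for sparse cutting planes, which also supply tight examples for the first level. Angulo and Dey [1] introduce further families and separate them by the number of constraints needed to close the gap on particular instances. Zhang and Jiang [14] obtain strong duality for two-stage problems with mixed-integer shared variables. We know of no earlier determination of the ratio for arbitrary families on general trees.

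Several of our tools are borrowed. The upper bounds start from threshold rounding [7] and from the usual conditional sampling along a tree. The hypergraph in Lemma 1 is a Borsuk-type construction, related to those used for vertex cover in [9] and [2]. The packing lower bound uses the extreme-point argument of Beck and Fiala [3] and a halving argument of the kind used in online learning [10].

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\binom n{\le w}=\sum_{s\le w}\binom ns$. Vectors are compared coordinatewise, and $b<a$ means $b\le a$ and $b\ne a$. The marginal of a distribution $\mu$ on a set $S$ of variables is $\mu|_S$.

## 2 Families of redundant constraints.

### 2.1 Primal characterization.

A *family* $\mathcal F$ is a finite list of inequalities (2) and equalities $F(x^{(i)}_{Q_{ij}})=F(x^{(j)}_{Q_{ij}})$, where $F,G:\{0,1\}^n\to\mathbb R$. An instance specifies a direction for each edge and an order for each separator. Separators with fewer than $n$ variables are padded with ones. The original coupling constraints are always dualized and are not counted in the size of $\mathcal F$.

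A pair $(\pi,\pi')$ of distributions on $\{0,1\}^n$ is *compatible* if the two have the same mean and satisfy each constraint of $\mathcal F$ in expectation. For (2), this means $\mathbb E_\pi F+\mathbb E_{\pi'}G\ge0$. By linear programming duality [6], the Lagrangian dual has value

$$
\mathrm{DUAL}=\min\left\{\langle c,\bar x\rangle\ \middle|\ 
\begin{array}{l}\mu_i\text{ is a distribution on }\mathcal X^{(i)},\ \forall i\in V(\mathcal T),\\
(\mu_i|_{Q_{ij}},\mu_j|_{Q_{ij}})\text{ is compatible},\ \forall(i,j)\in E(\mathcal T)\end{array}\right\},\tag{3}
$$

where $\bar x_v$ is the common mean of the copies of $x_v$. The same formula applies when different edges have different families, and with max in place of min for maximization problems.

We use two immediate facts.

* **(C1)** Every pair $(\pi,\pi)$ is compatible, and so is every convex combination of compatible pairs.
* **(C2)** If $\pi-\pi'$ is orthogonal to the affine functions and to the function $F$ of each constraint, then $(\pi,\pi')$ and $(\pi',\pi)$ are compatible.

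### 2.2 Pinned vertices.

**Definition 1.** The family $\mathcal F$ *pins* $a\in\{0,1\}^n$ if $\pi(a)=\pi'(a)$ for every compatible pair $(\pi,\pi')$. We let $m(\mathcal F)$ be the largest number of zeros of an unpinned vertex, and set $m(\mathcal F)=0$ if all vertices are pinned.

**Remark 1.** A family of equalities pins $a$ exactly when the indicator of $a$ lies in the span of its functions and the affine functions. Sufficiency is clear. If the indicator is outside the span, some $h$ orthogonal to the span has $h(a)\ne0$, and we may perturb the uniform distribution by a small multiple of $h$.

## 3 Bounds for multi-block covering problems.

### 3.1 The ratio of an arbitrary family.

A *covering* problem has the form $\min\{\langle c,x\rangle: Ax\ge b,\ x\in\{0,1\}^J\}$ with $A,b,c\ge0$. Let $\Gamma(\mathcal F)$ be the least $\rho$ such that $\mathrm{OPT}\le\rho\cdot\mathrm{DUAL}$ for every covering instance, when $\mathcal F$ is used on every edge.

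**Theorem 1.** *For every family $\mathcal F$,*
$$
m(\mathcal F)\ \le\ \Gamma(\mathcal F)\ \le\ \min\{m(\mathcal F)+1,\ n\}.
$$
*The lower bound holds already for set cover instances with costs in $\{0,1\}$. If $\mathcal F$ consists of equalities, the tree can be taken to be a star.*

The upper bounds are proved in Appendix A and the lower bound in Appendix B. The lower bound uses a cheap random solution that violates each constraint with very small probability, although every feasible solution is expensive. One unpinned vertex is enough for each block to hide these rare violations.

**Corollary 1.** *Let $\mathcal F$ be any set of monomial equalities that omits $\prod_{v\in S}x_v$ for some $S\subseteq[n]$ with $|S|\ge2$. Then $\Gamma(\mathcal F)=n$.*

*Proof.* Let $\pi$ and $\pi'$ be uniform on the indicator vectors of the even and the odd subsets of $S$, respectively. They agree on every monomial except the one indexed by $S$, and $\pi(0)>0=\pi'(0)$. Hence $m(\mathcal F)=n$. ∎

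Level $k$ of the M-Lagrangian hierarchy uses all monomials of degree at most $k$. Its worst-case covering ratios for $k=1,\dots,n$ are therefore
$$n,\ n,\ \dots,\ n,\ 1 .$$

### 3.2 Optimality of vertex constraints.

Let $\mathcal V_w$ consist of the equalities for the indicators of the vertices with at most $w$ ones. We compare it with all reformulations that do not depend on the objective. These may use a different family on each edge, chosen with full knowledge of the constraints.

**Theorem 2.** *Let $0\le w\le n-2$.*

1. *The family $\mathcal V_w$ has $\binom n{\le w}$ constraints, and $\Gamma(\mathcal V_w)\le n-w$.*
2. *For every $\rho<n-w$ there is a covering system, decomposed along a star, with the following property. For any assignment of fewer than $\binom n{\le w}$ redundant constraints to each edge, some objective $c\in\{0,1\}^J$ has $\mathrm{OPT}>\rho\cdot\mathrm{DUAL}$.*

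The proof is in Appendix C. For $n\ge3$, taking $w=\lfloor n/2\rfloor$ shows that any guarantee below $n/2$ requires at least $2^{n-1}$ constraints on some edge.

**Remark 2.** By inclusion–exclusion, $\mathcal V_w$ has the same span as the products $\prod_{v\in S}(1-x_v)$ with $|S|\ge n-w$. These are the reflected monomials of [1]. The optimal hierarchy thus takes them from the highest degree downwards.

## 4 Bounds for multi-block packing problems.

A *packing* problem has the form $\max\{\langle c,x\rangle:Ax\le b,\ x\in\{0,1\}^J\}$ with $A,b,c\ge0$, so now $\mathrm{DUAL}\ge\mathrm{OPT}$. We work under the same hypothesis as [4].

**Assumption 1** (Relatively complete recourse). Every point of every $\mathcal X^{(i)}$ extends to a feasible solution.

**Theorem 3.** *Consider a packing system satisfying Assumption 1.*

1. *For $k\in[n]$, level $k$ of the M-Lagrangian hierarchy satisfies $\mathrm{DUAL}\le\frac{2n}{k}\cdot\mathrm{OPT}$ for all $c\ge0$.*
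2. *Suppose all bags have at most $n+1$ variables. Let $s\in[n]$ and $r=\lceil (n+1)/s\rceil$. One can choose at most $r2^s$ monomials per edge so that $\mathrm{DUAL}\le r\cdot\mathrm{OPT}$ for all $c\ge0$.*

Part 1 places no restriction on the bags or on the tree. Part 2 is a coloring argument in the manner of [4, 5]. We include it because it matches the following lower bound.

**Theorem 4.** *There is a packing system satisfying Assumption 1, with bags of size at most $n+1$, that has the following property. For every $R\ge0$ and any assignment of at most $R$ redundant constraints to each edge, some objective $c\ge0$ has*
$$
\mathrm{DUAL}\ \ge\ \frac{n+2}{8+4\log_2\big((n+1)(2R+1)\big)}\cdot\mathrm{OPT}\ >\ 0 .
$$

Both theorems are proved in Appendix D.

**Corollary 2.** *Under Assumption 1, the worst-case packing ratio of level $k$ is at least $\Omega\big(n/(k\log(en/k))\big)$ and at most $2n/k$. For bags of size at most $n+1$ and $(n+1)^2\le R\le2^n$, the best ratio that $R$ constraints per edge can guarantee is $\Theta(n/\log R)$.*

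*Proof.* For the first claim, use $\binom n{\le k}\le(en/k)^k$ in Theorem 4. For the second, combine Theorem 4 with the choice $s=\lfloor\log_2(R/(n+1))\rfloor$ in Theorem 3. ∎

## 5 Concluding remarks

The complete M- and V-Lagrangian duals give the same bound, but their truncations suit different problems. Low-degree monomials are nearly optimal for packing and do not improve the worst-case covering ratio. For covering, the vertices with few ones are the right constraints to keep.

Two gaps remain. We do not know whether $\Gamma(\mathcal F)=m(\mathcal F)$ when $2\le m(\mathcal F)<n$. We also have not closed the logarithmic gap in the first part of Corollary 2.

The scope of the lower bounds is limited in two ways. First, the covering instances have one very large bag, and different edges share different variables, so they say nothing about more restricted decompositions. Second, the constraints are fixed before the objective is known, so the bounds do not apply to row generation as in [1].

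## References

1. G. Angulo and S. S. Dey. Decomposition of sparse integer programs via nonlinear edge encodings and column-and-row generation. arXiv:2609.05665, 2026.
2. N. Bansal and S. Khot. Inapproximability of hypergraph vertex cover and applications to scheduling problems. *ICALP*, 2010.
3. J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.* 3, 1981.
4. D. Cifuentes, S. S. Dey and J. Xu. Lagrangian dual with zero duality gap that admits decomposition. arXiv:2411.12085, 2024.
5. S. S. Dey, M. Molinaro and Q. Wang. Analysis of sparse cutting-planes for sparse MILPs with applications to stochastic MILPs. arXiv:1601.00198, 2016.
6. A. M. Geoffrion. Lagrangean relaxation for integer programming. *Math. Programming Study* 2, 1974.
7. D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.* 11, 1982.
8. R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica* 34, 1980.
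9. J. Kleinberg and M. X. Goemans. The Lovász theta function and a semidefinite programming relaxation of vertex cover. *SIAM J. Discrete Math.* 11, 1998.
10. N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning* 2, 1988.
11. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
12. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30, 1930.
13. V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.
14. P. Zhang and R. Jiang. Generalized dual decomposition. arXiv:2605.14273, 2026.

# Appendix

We root $\mathcal T$ and write $S_j$ for the separator between node $j$ and its parent. At the root, $S_j=\emptyset$. The *home* of a variable is the highest node whose bag contains it, so the variables with home $j$ are those of $Q_j\setminus S_j$.

## A Proof of the upper bounds in Theorem 1

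Fix an optimal solution $(\mu_i)$ of (3), with means $\bar x$. To prove $\mathrm{OPT}\le\rho\cdot\mathrm{DUAL}$, it suffices to construct a random $\hat x\in\{0,1\}^J$ with two properties:

* $\mathbb E\hat x\le\rho\bar x$;
* on each bag $Q_i$, the vector $\hat x$ dominates a point of $\mathcal X^{(i)}$.

The second property makes $\hat x$ feasible, since the problem is of covering type.

### A.1 The bound $m(\mathcal F)+1$.

Put $m=m(\mathcal F)$, $K=m+1$ and $H=\{v:\bar x_v\ge1/K\}$. Going down the tree, we construct random points $X^{(j)}\in\mathcal X^{(j)}$ such that
$$
\Pr[X^{(j)}=z]\le K\mu_j(z)\quad\forall z,\qquad\qquad X^{(j)}_v\le X^{(i)}_v\quad\forall v\in S_j\setminus H,\tag{4}
$$
where $i$ is the parent of $j$. At the root, we sample from its own distribution.

Suppose $X^{(i)}$ is given. Let $\pi$ be its law on $S_j$, and let $\nu=\mu_j|_{S_j}$. We move the mass of $\pi$ so that each point $b$ receives at most its *capacity* $K\nu(b)$.

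First consider the points $a$ with more than $m$ zeros. These are pinned, so $\pi(a)\le K\mu_i|_{S_j}(a)=K\nu(a)$. We leave their mass in place.

Then consider the remaining points $a$ one at a time, and let
$$
D_a=\{b:\ b_v\le a_v\ \ \forall v\in S_j\setminus H\}.
$$
Membership in $D_a$ requires at most $m$ variables to vanish, and each has mean less than $1/K$. Hence $\nu(D_a)\ge1-m/K=1/K$, so $D_a$ has total capacity at least $1$. The mass placed so far is at most $1-\pi(a)$. Therefore the mass of $a$ fits into the unused capacity of $D_a$.

This defines a random transition from the value of $X^{(i)}$ on $S_j$ to a point $b$ whose law is at most $K\nu$. Sample $X^{(j)}$ from $\mu_j$, conditioned on taking the value $b$ on $S_j$. Then (4) holds.

Set $\hat x_v=1$ for $v\in H$. For $v\notin H$, let $\hat x_v$ be the value sampled at the home of $v$. The first part of (4) and the definition of $H$ give $\mathbb E\hat x\le K\bar x$. The second part shows that $\hat x$ dominates every $X^{(j)}$. ∎

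### A.2 The bound $n$.

We use Strassen's theorem [13]. If two distributions $\nu,\pi$ on a finite poset satisfy $\nu(\mathcal U)\le\pi(\mathcal U)$ for every up-closed set $\mathcal U$, then there is a coupling of $X\sim\nu$ and $Y\sim\pi$ with $X\le Y$.

Let $\theta$ be uniform on $[0,1)$. We define $\hat x$ going down the tree, maintaining
$$
\Pr[\hat x_v=1]=\min\{1,n\bar x_v\},\qquad\quad \theta<(n-1)\bar x_v\ \Longrightarrow\ \hat x_v=1.\tag{5}
$$

At node $j$, the vector $\hat x$ is already defined on $S_j$. Let $\pi$ be its law there, and let $\nu=\mu_j|_{S_j}$. Number the variables of $S_j$ so that $\bar x_1\ge\bar x_2\ge\cdots$.

We check Strassen's condition. It suffices to consider a nonempty up-closed set $\mathcal U$ with $0\notin\mathcal U$. Let $r\ge1$ be least such that the indicator vector of $[r]$ lies in $\mathcal U$. Every point of $\mathcal U$ has a one in some position $r$ or later, so
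$$
\nu(\mathcal U)\le\min\{1,(n-r+1)\bar x_r\}.
$$
If $r=1$, then $\pi(\mathcal U)\ge\Pr[\hat x_1=1]=\min\{1,n\bar x_1\}$. If $r\ge2$, then $\pi(\mathcal U)\ge\Pr[\theta<(n-1)\bar x_r]=\min\{1,(n-1)\bar x_r\}$. In both cases $\pi(\mathcal U)\ge\nu(\mathcal U)$.

We can therefore sample $X^{(j)}\sim\mu_j$ with $X^{(j)}\le\hat x$ on $S_j$. For $v\in Q_j\setminus S_j$, set $\hat x_v=1$ on the event
$$
\{X^{(j)}_v=1\}\cup\{\theta<(n-1)\bar x_v\}.
$$
This event has probability at most $\min\{1,n\bar x_v\}$. Outside it, set $\hat x_v$ by an independent coin, biased so that (5) holds. Then $\hat x$ dominates $X^{(j)}$ on $Q_j$, and $\mathbb E\hat x\le n\bar x$. ∎

## B Proof of the lower bound in Theorem 1

### B.1 A hypergraph that is almost covered by a small set.

**Lemma 1.** *Let $m\ge2$ and $\varepsilon,\delta\in(0,1)$. There are an $m$-uniform hypergraph $(U,\mathcal E)$ and a random set $Y\subseteq U$ such that:*

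1. *every vertex cover has at least $(1-\varepsilon)|U|$ elements;*
2. *$\Pr[u\in Y]=1/m$ for all $u\in U$;*
3. *$\Pr[Y\cap e=\emptyset]\le\delta$ for all $e\in\mathcal E$.*

*Proof.* Let $U=\mathbb Z_m^d$ and $r=\delta d/m$, where $d$ is so large that $\exp(-r^2/2d)<\min\{\varepsilon,1/m\}$. A set $\{u^s:s\in\mathbb Z_m\}$ is a hyperedge if, for some $z\in U$, each $u^s$ is within Hamming distance $r$ of $z+s\mathbf 1$. The $m$ points are distinct because $2r<d$.

Choose $I\in[d]$ and $t\in\mathbb Z_m$ uniformly and independently, and let $Y=\{u:u_I=t\}$. Property 2 is clear. The set $Y$ meets the hyperedge above unless $u^s_I\ne z_I+s$ for some $s$. This happens for at most $mr=\delta d$ values of $I$, which gives property 3.

For property 1, we show that every $W\subseteq U$ with $|W|\ge\varepsilon|U|$ contains a hyperedge. Let $f(z)$ be the distance from a uniform point $z$ to $W$. Changing one coordinate changes $f$ by at most one. By the bounded differences inequality [11], each of the events $f\ge\mathbb Ef+r/2$ and $f\le\mathbb Ef-r/2$ has probability at most $\exp(-r^2/2d)$.

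Since $\Pr[f=0]\ge\varepsilon$, we get $\mathbb Ef<r/2$, and then $\Pr[f>r]<1/m$. By a union bound, some $z$ satisfies $f(z+s\mathbf 1)\le r$ for all $s$. The nearest points of $W$ form a hyperedge. ∎

### B.2 The star instance.

Let $a\in\{0,1\}^n$ have $m\ge2$ zeros, and let $(U,\mathcal E)$ be $m$-uniform. The *star instance* has a variable $x_u$ of cost $1$ for each $u\in U$. For each $e\in\mathcal E$, it has $n-m$ *fillers* of cost $0$, a variable $y_e$ of cost $1$, and the constraint
$$
y_e+\sum_{u\in e}x_u\ge1 .
$$
The central bag contains the $x_u$ and all fillers, and it supports no constraint. Let $S_e$ consist of $e$ and its fillers, listed in any order that places $e$ in the zero positions of $a$. The bag of leaf $e$ is $S_e\cup\{y_e\}$.

A value $b$ of $S_e$ forces $y_e=1$ exactly when $b\le a$. Also, OPT is the vertex cover number, since any chosen $y_e$ can be exchanged for a vertex of $e$.

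**Lemma 2.** *Let $\gamma\in(0,1]$ and $\varepsilon\in(0,1)$. There are a star instance with $\mathrm{OPT}\ge(1-\varepsilon)|U|$, a number $\eta=\eta(a,\gamma,\varepsilon)\in(0,1)$, and a distribution $\mu$ on the central block, none depending on the orders chosen for the $S_e$, with the following property. Suppose each $e\in\mathcal E$ is given a function $h_e:\{0,1\}^n\to[-1,1]$ such that*
$$
\sum_b h_e(b)=0,\qquad h_e(a)\ge\gamma,\qquad |h_e(b)|\le\eta\quad\forall b<a.\tag{6}
$$
*Then there are numbers $\lambda_e\in[0,1]$ and distributions on the leaf blocks such that:*

1. *the marginal of leaf $e$ on $S_e$ is $\nu_e=\mu|_{S_e}-\lambda_eh_e$;*
2. *$\mu|_{S_e}$ and $\nu_e$ give mass at least $\eta$ to every point;*
3. *$\sum_u\mathbb Ex_u+\sum_e\mathbb Ey_e\le(1/m+2\varepsilon)|U|$, where $\mathbb Ex_u$ is taken under $\mu$.*

*Proof.* Put $q=\gamma2^{-n-1}$ and apply Lemma 1 with $\delta=\varepsilon q^m$. Define a distribution $\sigma$ on the central block in two steps.

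* With probability $1-\varepsilon$, let $(x_u)$ be the indicator vector of $Y$. Otherwise let the $x_u$ be independent, each equal to zero with probability $q$.
* If $x$ vanishes on $e$, set the fillers of $e$ to one. Otherwise choose them uniformly.

Write $\sigma_e=\sigma|_{S_e}$. Then $\sigma_e(b)=0$ for $b<a$, and $\sigma_e(a)\le\delta+\varepsilon q^m=2\varepsilon q^m$. If $b\not\le a$, then $b$ has at most $m-1$ zeros on $e$, so
$$
\sigma_e(b)\ \ge\ \varepsilon q^{m-1}(1-q)2^{m-n}\ \ge\ \varepsilon q^{m-1}2^{-n}\ \ge\ \sigma_e(a)/\gamma.\tag{7}
$$

Let $\zeta=\varepsilon|U|/(|U|+|\mathcal E|)$ and $\eta=\zeta2^{-n-1}$. Let $\mu$ be the mixture of $\sigma$, with weight $1-\zeta$, and the uniform distribution, with weight $\zeta$. Thus $\mu|_{S_e}(b)=(1-\zeta)\sigma_e(b)+2\eta$.

Set $\lambda_e=(1-\zeta)\sigma_e(a)/h_e(a)$. By (7), $\lambda_e\le(1-\zeta)\sigma_e(b)\le1$ for every $b\not\le a$. Consequently
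$$
\nu_e(a)=2\eta,\qquad \eta\le\nu_e(b)\le3\eta\quad(b<a),\qquad \nu_e(b)\ge2\eta\quad(b\not\le a).
$$
Since $h_e$ sums to zero, $\nu_e$ is a distribution. Extend it to leaf $e$ by setting $y_e=1$ exactly when $b\le a$. Then $\mathbb Ey_e\le3\eta2^{n-m}\le\zeta$ and $\mathbb Ex_u\le1/m+\varepsilon+\zeta$. Summing these bounds gives property 3. ∎

### B.3 Completing the proof.

Let $m=m(\mathcal F)$. Since $\Gamma(\mathcal F)\ge1$, we may assume $m\ge2$. Take an unpinned vertex $a$ with $m$ zeros, and a compatible pair $(\alpha,\alpha')$ with $\alpha(a)\ne\alpha'(a)$. We assume $\alpha(a)>\alpha'(a)$ and direct all edges away from the center. In the other case, exchange $\alpha$ and $\alpha'$ and reverse the edges.

Let $h=\alpha-\alpha'$. Every $b<a$ has more than $m$ zeros, so it is pinned and $h(b)=0$. Hence Lemma 2 applies with $\gamma=h(a)$ and $h_e=h$ for all $e$. If $\mathcal F$ consists of equalities, the pairs $(\mu|_{S_e},\nu_e)$ are compatible by (C2).

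For a general family, replace the edge to leaf $e$ by a path with $L=\lceil1/\eta\rceil$ edges. The new nodes have bag $S_e$, which supports no constraint. Give the node at distance $s$ from the center the marginal
$$
\pi_s=\mu|_{S_e}-s\beta h,\qquad\text{where }\beta=\lambda_e/L\le\eta .
$$
Each $\pi_s$ lies between $\mu|_{S_e}$ and $\nu_e$, so it is at least $\eta$ everywhere. Thus $\pi^*=(\pi_s-\beta\alpha)/(1-\beta)$ is a distribution, and
$$
(\pi_s,\pi_{s+1})=\beta(\alpha,\alpha')+(1-\beta)(\pi^*,\pi^*)
$$
is compatible by (C1).

In either case we have a feasible solution of (3), and
$$
\mathrm{OPT}\ge(1-\varepsilon)|U|,\qquad \mathrm{DUAL}\le(1/m+2\varepsilon)|U|.\tag{8}
$$
Letting $\varepsilon\to0$ gives $\Gamma(\mathcal F)\ge m$. ∎

## C Proof of Theorem 2

Part 1 follows from Theorem 1, because $m(\mathcal V_w)\le n-w-1$.

For part 2, fix $\varepsilon\in(0,1)$ with $1-\varepsilon>\rho\big(1/(n-w)+2\varepsilon\big)$. The central bag has variables $x_1,\dots,x_N$, where $N$ is chosen below. Every $n$-subset $S\subseteq[N]$ is the separator of one leaf. That leaf has private variables $y_{S,Z}$ and the constraints
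$$
y_{S,Z}+\sum_{v\in Z}x_v\ge1,\qquad\forall\ \emptyset\ne Z\subseteq S .
$$
List each $S$ in increasing order, and consider any assignment of fewer than $\binom n{\le w}$ constraints to each edge.

**Step 1: a direction that the edge does not detect.** Let $B$ be the set of vertices with at most $w$ ones. Let $\Delta$ be the set of the $n+1$ vertices with at most one zero. Then $\Delta$ is an affine basis disjoint from $B$. Hence every function on $B$ extends uniquely and linearly to a function supported on $B\cup\Delta$ that is orthogonal to all affine functions. Let $1/\gamma_0\ge1$ be the $\ell_\infty$ operator norm of this extension.

The edge with separator $S$ has fewer than $|B|$ constraints. So some nonzero extension $h_S$ is orthogonal to the function $F$ of each of them. Normalize it so that $\|h_S\|_\infty=1$. Then $|h_S(a)|\ge\gamma_0$ for some $a\in B$.

**Step 2: separating scales.** With $\eta$ as in Lemma 2, define
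$$
\gamma_{s+1}=\min\Big\{\gamma_s,\ \min_{a\in B}\eta(a,\gamma_s,\varepsilon)\Big\}.
$$
These numbers depend only on $n,w,\varepsilon$.

For a fixed $S$, the sets $B_s=\{a\in B:|h_S(a)|\ge\gamma_s\}$ are nonempty and increase with $s$. Hence $B_s=B_{s+1}$ for some $s<|B|$. Let $a$ be a minimal element of $B_s$, and change the sign of $h_S$ if necessary so that $h_S(a)\ge\gamma_s$. Every $b<a$ lies in $B\setminus B_{s+1}$, so $|h_S(b)|\le\eta(a,\gamma_s,\varepsilon)$. Thus $h_S$ satisfies (6) with $\gamma=\gamma_s$. Give $S$ the color $(a,s)$.

**Step 3: embedding a star instance.** There are at most $|B|^2$ colors, and Lemma 2 provides one star instance for each. Let $N_0$ be the largest size of their central bags. By Ramsey's theorem [12], if $N$ is large enough, every coloring of the $n$-subsets of $[N]$ with $|B|^2$ colors has an $N_0$-set whose $n$-subsets all have the same color. This choice of $N$ depends only on $n,w,\varepsilon$. Take such a set, and consider the star instance of its color $(a,s)$.

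Order $U$ arbitrarily. Insert the fillers of each $e$ into this order so that, within $S_e$, the elements of $e$ occupy the zero positions of $a$. This is possible because different hyperedges have disjoint fillers. Identify the central variables, in this order, with elements of the monochromatic set.

Give cost $1$ to the variables of $U$ and to the variables $y_{S_e,e}$ for $e\in\mathcal E$. Give all other variables cost $0$. Then OPT is again the vertex cover number.

For the dual, apply Lemma 2 with $h_e=h_{S_e}$, and fix all variables outside the embedded instance to one. The edges with separators $S_e$ are compatible by (C2). On every other leaf, use the marginal of the center, which is compatible by (C1). Hence (8) holds with $m\ge n-w$, and $\mathrm{OPT}>\rho\cdot\mathrm{DUAL}$. ∎

## D Proofs for packing problems

### D.1 Proof of Theorem 3.

Fix an optimal solution $(\mu_i)$ of the maximization version of (3).

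**Lemma 3.** *Suppose Assumption 1 holds. Let $W\subseteq J$, and call a node active if it is the home of a variable of $W$. Suppose that, for each active node $j$, all $\mu_i$ with $Q_i\supseteq W\cap S_j$ have the same marginal on $W\cap S_j$. Then $\mathrm{OPT}\ge\sum_{v\in W}c_v\bar x_v$.*

*Proof.* If a node $j$ has no active proper ancestor, then $W\cap S_j=\emptyset$. Otherwise, let $i$ be its nearest active proper ancestor. Each variable of $W\cap S_j$ has its home at or above $i$, so
$$
W\cap S_j\subseteq Q_i.\tag{9}
$$

We construct a random vector $X$, vanishing outside $W$, whose law on $W\cap Q_j$ is the marginal of $\mu_j$ for every active $j$. Process the active nodes from the top. By (9) and the hypothesis, the values already chosen on $W\cap S_j$ have law $\mu_j|_{W\cap S_j}$. Extend them to $W\cap Q_j$ using the conditional law under $\mu_j$.

To check feasibility, fix any node $j$. If $X$ is nonzero on $Q_j$, its support there is contained in the support of a point of some $\mathcal X^{(i)}$. Indeed, take $i=j$ if $j$ is active, and use (9) otherwise. That point extends to a feasible solution by Assumption 1. Since the feasible set is down-closed, $X$ satisfies the constraints of block $j$.

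Thus $X$ is feasible, and its expected value is $\sum_{v\in W}c_v\bar x_v$. ∎

The nodes whose bags contain a given set of variables form a subtree. Hence the hypothesis of Lemma 3 holds if, for each active $j$, all monomials in the variables $W\cap S_j$ are equated on every edge whose separator contains $W\cap S_j$.

*Part 1.* Form $W_0$ by including each variable independently with probability $k/n$. Let $W$ consist of those $v\in W_0$ whose home $j$ satisfies $|W_0\cap S_j|\le k$. Then $|W\cap S_j|\le k$ at every active node, so Lemma 3 applies.

A binomial variable with integer mean $k$ is at most $k$ with probability at least $1/2$ [8]. Since $v\notin S_j$ when $j$ is the home of $v$, we get $\Pr[v\in W]\ge k/(2n)$. Taking expectations gives $\mathrm{OPT}\ge\frac k{2n}\mathrm{DUAL}$.

*Part 2.* Going down the tree, color the variables greedily with $n+1$ colors so that the colors in each bag are distinct. Merge the colors into $r$ classes of at most $s$ colors each. On each edge, equate all monomials whose variables lie in a single class. There are at most $r2^s$ of them. Lemma 3 applies to each class, and summing over the classes gives $r\cdot\mathrm{OPT}\ge\mathrm{DUAL}$. ∎

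### D.2 Proof of Theorem 4.

**The system.** A *chain* of length $\ell\in[n+1]$ is a sequence
$$
t=(D_1,\beta_1,D_2,\dots,\beta_{\ell-1},D_\ell),
$$
where each $\beta_r$ is a sign and each $D_r\subseteq\{0,1\}^{r-1}$ is nonempty and down-closed. There is exactly one chain of length $1$. Let $t_1,\dots,t_\ell=t$ be the chains that are prefixes of $t$.

Each chain $t$ has a variable $x_t$. We require that $x_t=1$ imply $(x_{t_1},\dots,x_{t_{\ell-1}})\in D_\ell$. This is expressed by the packing constraints
$$
x_t+\sum_{r\in Z}x_{t_r}\le|Z|,\qquad\text{for all }Z\subseteq[\ell-1]\text{ with indicator vector outside }D_\ell .
$$

Each chain $t$ is a node of $\mathcal T$, with bag $\{t_1,\dots,t_\ell\}$. If $\ell\le n$, it has two children $(t,+)$ and $(t,-)$ with the same bag. The children of $(t,\beta)$ are the chains $(t,\beta,D)$. Separators have size at most $n$, and bags have size at most $n+1$. Every local solution extends by zeros, so Assumption 1 holds.

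**The objective and a solution of (3).** Fix the redundant constraints, and put $N=(n+1)(2R+1)$. We select a complete binary tree of chains, starting at the root. A selected chain $t$ of length $\ell$ carries a list $P_t$ of points of $\{0,1\}^{\ell-1}$, with repetitions allowed, such that:

* $|P_t|\ge N-(\ell-1)(2R+1)$;
* $D_\ell$ is the down-closure of $P_t$;
* the distribution at the parent of $t$ has the form $\xi+\frac1N\sum_{z\in P_t}\delta_z$, where $\xi\ge0$ and $\delta_z$ is a point mass.

At the root, the list consists of $N$ copies of the empty vector, and $\xi=0$.

Define $\mu_t$ by appending $x_t=0$ on the mass $\xi$, and a uniform bit on the mass of each entry of $P_t$. This distribution is supported on $\mathcal X^{(t)}$, and it agrees with the parent's distribution on their separator.

Suppose $\ell\le n$. For $\sigma\in[-1,1]^{P_t}$, let
$$
g=\frac1{2N}\sum_{z\in P_t}\sigma_z\big(\delta_{(z,1)}-\delta_{(z,0)}\big).
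$$
Both $\mu_t+g$ and $\mu_t-g$ are distributions on $\mathcal X^{(t)}$. Require that $\sum_z\sigma_z=0$, and that $g$ be orthogonal to the function $F$ of every constraint on the two edges below $t$. These are at most $2R+1$ homogeneous equations. Choose $\sigma$ to be an extreme point of the resulting polytope. All but at most $2R+1$ of its coordinates are then $\pm1$.

Give the nodes $(t,\pm)$ the distributions $\mu_t\pm g$. Both edges are compatible by (C2). Define the lists
$$
P^{\pm}=\Big(\big(z,\tfrac{1\pm\sigma_z}2\big):\ z\in P_t,\ |\sigma_z|=1\Big),
$$
and let $D^\pm$ be their down-closures. Select the chains $t^\pm=(t,\pm,D^\pm)$, with lists $P^\pm$. They satisfy the three conditions above, and in particular the lists are nonempty.

Every remaining node inherits the distribution of its parent, with its new variable, if any, set to zero. By (C1), we obtain a feasible solution of (3).

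Let $c_t=2^{1-\ell}$ for each selected chain of length $\ell$, and $c_t=0$ for all other chains. There are $2^{\ell-1}$ selected chains of length $\ell$, and each has $\bar x_t=|P_t|/(2N)$. Therefore
$$
\mathrm{DUAL}\ \ge\ \sum_{\ell=1}^{n+1}\frac12\Big(1-\frac{\ell-1}{n+1}\Big)=\frac{n+2}4.\tag{10}
$$

**The optimal value.** Fix a feasible $x$. For a selected chain $t$, put $f(t)=x_t$ if $\ell=n+1$, and
$$
f(t)=x_t+\tfrac12\big(f(t^+)+f(t^-)\big)
$$
otherwise. The value of $f$ at the root is $\langle c,x\rangle$.

Let $\omega_t$ be the number of entries of $P_t$ that dominate $(x_{t_1},\dots,x_{t_{\ell-1}})$. If $x_t=1$, feasibility gives $\omega_t\ge1$. Let $\phi(0)=0$ and $\phi(\omega)=2+\log_2\omega$ for $\omega\ge1$. We prove $f(t)\le\phi(\omega_t)$ by downward induction on $\ell$. The case $\ell=n+1$ is immediate.

If $x_t=0$, the claim follows from $\omega_{t^\pm}\le\omega_t$.

If $x_t=1$, then $\omega_{t^+}+\omega_{t^-}\le\omega_t$, because an entry of $P_t$ is extended by a one in at most one of the two lists. If both counts are positive, then
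$$
f(t)\le3+\log_2\sqrt{\omega_{t^+}\omega_{t^-}}\le2+\log_2\omega_t .
$$
If one of them is zero, then $f(t)\le1+\phi(\omega_t)/2\le\phi(\omega_t)$. This completes the induction.

Hence $\mathrm{OPT}\le2+\log_2N$. Also $\mathrm{OPT}\ge1$, by setting only the root variable to one. Together with (10), this proves the theorem. ∎
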